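\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{A $1/2+\Omega(1/\log\log k)$ Approximation\\ For Explicit Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a polynomial time algorithm that maximizes a sum of nonnegative submodular functions, each given by its table of values on at most $k$ variables, to within a factor $1/2+\Omega(1/\log\log k)$. Hardness results based on constraint satisfaction, such as that of Austrin (APPROX 2010), can therefore come within $\epsilon$ of the oracle threshold $1/2$ only if their arity is doubly exponential in $1/\epsilon$. The algorithm rests on a structure theorem: a submodular function for which the factor $1/2$ is nearly tight is, after smoothing, uniformly close to a quadratic. When the summands are given by demand oracles, we show that the best possible margin over $1/2$ is $(\log k)^{-1+o(1)}$.
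\end{abstract}

\section{Introduction}

A function $F:\{0,1\}^n\to\R^+$, viewed as a function of subsets of $[n]$, is \emph{submodular} if
$$F(A\cup B)+F(A\cap B)\le F(A)+F(B)$$
for all $A,B$. Maximizing such a function generalizes the maximum cut problem in directed and undirected graphs.

In the value oracle model the problem is well understood. The double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz \cite{BFNS} is a $1/2$-approximation, and Feige, Mirrokni and Vondr\'ak \cite{FMV} showed that a ratio of $1/2+\epsilon$ requires $e^{\Omega(\epsilon^2n)}$ queries. Dobzinski and Vondr\'ak \cite{DV} showed that $1/2+\epsilon$ is also out of reach, unless $\mathrm{NP}=\mathrm{RP}$, when $F$ is given by a short program. Their programs conceal the optimum inside an error-correcting code.

We study the case where $F$ is written out as a constraint satisfaction problem (CSP):
\begin{equation}\label{eq:instance}
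F(x)=\sum_{j=1}^m f_j(x_{C_j}).
\end{equation}
Each $C_j$ is a set of at most $k$ variables, and each $f_j$ is a nonnegative submodular function given by its table of values. We call $k$ the \emph{arity}. For $k=2$ this is the maximum directed cut problem, whose threshold is about $0.874$ \cite{BHPZ}.

This is the setting of the $3/4+\epsilon$ hardness result of \cite{FMV}, and of Austrin's improvement to $0.695$ under the Unique Games Conjecture \cite{Austrin}. (A proof of the conjecture has since been announced \cite{UG}; we do not use it.) Austrin's method needs a submodular function which is much larger on a pairwise independent distribution than on product distributions. He found such functions by computer for $k\le16$, doubted that the method could get near $1/2$, and asked for the true approximability of explicit submodular functions.

For each fixed $k$, Raghavendra's theorem \cite{Rag} expresses the threshold as the integrality gap of a semidefinite program, but it does not tell us what this gap is. The best guarantee for general $k$ that we know of in the literature is the factor $1/2$ of \cite{BFNS}. Recent algorithms that exploit explicit representations \cite{AL,Du} concern constrained problems, mainly in low degree or arity.

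\subsection{Our Results}

We show that the advantage of an explicit representation decays extremely slowly with the arity, if it decays at all. Throughout, $k\ge16$, $c$ and $C$ denote positive absolute constants, and the guarantees of randomized algorithms hold in expectation.

\begin{theorem}\label{thm:main}
There is a randomized algorithm, running in time polynomial in the size of the tables, which approximates the maximum of \eqref{eq:instance} to within a factor $1/2+c/\log\log k$.
\end{theorem}

No symmetry is assumed, a variable may occur in any number of constraints, and $k$ need not be constant. A table on $k$ variables has $2^k$ entries, so on every input of length $\ell$ the ratio is $1/2+\Omega(1/\log\log\log\ell)$.

The theorem comes from a description of the functions for which $1/2$ is nearly tight. We identify $f:\{0,1\}^k\to\R$ with its multilinear extension to $[0,1]^k$. For a distribution $\mu$ over $\{0,1\}^k$ with mean $\lambda$, define the \emph{slack}
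$$S(f,\mu)=4f\big(\tfrac14\one+\tfrac12\lambda\big)-2\E_{A\sim\mu}f(A)-f(\zero)-f(\one).$$
Let $\tilde f(x)=f(0.1\cdot\one+0.8x)$, the expected value of $f$ when each bit of $x$ is flipped with probability $0.1$.

\begin{theorem}\label{thm:structure}
Let $f:\{0,1\}^k\to\R^+$ be submodular and let $\mu$ be any distribution. Then $S(f,\mu)\ge0$, and for every $\epsilon>0$ there is a submodular quadratic $q$ with
$$\|\tilde f-q\|_\infty\le\epsilon\max f+C_\epsilon\,S(f,\mu)\log\log k,$$
where $C_\epsilon$ depends only on $\epsilon$.
\end{theorem}

This puts an unconditional limit on the method of \cite{Austrin}. That method proves hardness with ratio $s(f)/c_\mu(f)$, where $c_\mu(f)=\E_\mu f$ and $s(f)=\max_{p\in[0,1]}f(p\one)$.

\begin{corollary}\label{cor:pairwise}
If $f:\{0,1\}^k\to\R^+$ is submodular and $\mu$ is pairwise independent with equal marginals, then $s(f)\ge(1/2+c/\log\log k)\,c_\mu(f)$.
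\end{corollary}

In the opposite direction no constant bound holds: Chekuri, Ueltzen and Vondr\'ak \cite{CUV} construct examples with $c_\mu(f)=O(s(f)/\sqrt{\log k})$.

When the tables are too large to read, a standard alternative is a \emph{demand oracle}. Given prices $p\in\R^{C_j}$, it returns some maximizer of $f_j(x)-\ip px$. In this model our method is nearly tight.

\begin{theorem}\label{thm:demand}
Suppose that each $f_j$ is given by value and demand oracles. Then a ratio of $1/2+c/\log k$ can be achieved in randomized polynomial time. For large $k$, a ratio of $1/2+C\log\log k/\log k$ requires $\exp(k^{\Omega(1)})$ queries, even if $n,m\le k^2$ and all the $f_j$ are symmetric.
\end{theorem}

We do not determine the exact approximability of \eqref{eq:instance}. In particular, we do not know whether the margin in Theorem~\ref{thm:main} can be made independent of $k$. Arity enters the proof only through Theorem~\ref{thm:stability}.

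\subsection{Our Approach}

We solve the basic linear programming relaxation and round a marginal $\lambda_i$ to $1/4+\lambda_i/2$. This is Trevisan's rounding for directed cuts \cite{Trevisan}. Using the potential function of the double greedy algorithm \cite{BFNS}, we show that it gives $1/2$ for all submodular constraints. If it gives only a little more, then the total slack is small. Theorem~\ref{thm:structure} then lets us replace the instance by a directed graph and run the algorithm of Goemans and Williamson \cite{GW}. Near-tight instances of double greedy were previously studied by Li, Liu and Vondr\'ak \cite{LLV}, who showed that on these a non-adaptive algorithm already achieves nearly $1/2$.

Theorem~\ref{thm:structure} is proved in two steps. First, small slack forces every directional derivative of $f$ to be close to an affine function, with no loss depending on $k$. Second, we must find a single quadratic that accounts for all directions at once. This is a degree two version of the problem of approximate modularity \cite{KR,FFT}. Logarithmic losses are to be expected here because of functions like $uv\log(u^2+v^2)$, which look bilinear at each scale while the coefficient drifts from one scale to the next. This phenomenon is familiar from the work of Kalton and Peck \cite{KP}.

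By duality, the second step amounts to showing that $\E_\nu f$ is nearly determined by the first two moments of $\nu$. We pass from one sample of $\nu$ to a Gaussian combination of $N$ samples in $O(\log N)$ moves, each costing a constant times the slack. Then we use submodularity again. By Slepian's inequality, two Gaussian vectors give nearly the same expectation as soon as their covariances are close \emph{entry by entry}. For this $N=O(\log k)$ samples suffice, so there are only $O(\log\log k)$ moves.

\subsection{Organization}

Section~\ref{sec:background} collects notation and standard facts. Sections~\ref{sec:slack} and~\ref{sec:stability} carry out the two steps above. Section~\ref{sec:algorithm} deduces Theorems~\ref{thm:main} and~\ref{thm:structure} and Corollary~\ref{cor:pairwise}, and Section~\ref{sec:demand} treats demand oracles.

\section{Notation and Background}\label{sec:background}

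Sets are identified with their indicator vectors, and $\overline A=\one-A$. Products, inequalities, $\vee$, $\wedge$ and $\tanh$ act on vectors coordinatewise. For a function $\varphi$ on a box $K$, we write $\dist_K\varphi$ for its distance from the affine functions in the supremum norm. This is a seminorm. Constants hidden by $O(\cdot)$ are absolute.

\subsection{Submodularity}

A multilinear function on a box is submodular exactly when all its second derivatives are nonpositive. In that case
\begin{equation}\label{eq:antitone}
\nabla f(x)\ge\nabla f(y)\quad\text{whenever }x\le y,
\end{equation}
and $f$ is concave along nonnegative directions.

\begin{lemma}[\cite{FMV}]\label{lem:noise}
If $f:\{0,1\}^k\to\R^+$ is submodular, then $f(pA+(1-p)\overline A)\ge p^2f(A)$ for all $A$ and $p\in[0,1]$. In particular $\tilde f(A)\ge0.81f(A)$ and $\max f\le4f(\frac12\one)$.
\end{lemma}

\begin{proof}
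The function $(a,b)\mapsto f(aA+b\overline A)$ is nonnegative and concave in each variable.
\end{proof}

\begin{lemma}\label{lem:summand}
If $G,G'$ are multilinear and submodular on a box $K$, then $\dist_KG\le4\dist_K(G+G')$.
\end{lemma}

\begin{proof}
Rescale so that $K=[0,1]^k$. Let $\ell,\ell'$ be the affine functions that agree with $G,G'$ on the chain $\emptyset,[1],\dots,[k]$. By diminishing returns, $G\ge\ell$ and $G'\ge\ell'$ at all vertices, and hence on $K$. The nonnegative function $G+G'-\ell-\ell'$ vanishes at $\zero$ and $\one$. So its values at $x$ and $\one-x$ add up to at most $4\dist_K(G+G')$, which therefore bounds $G-\ell$.
\end{proof}

The next lemma combines \cite{GW} with the usual graph representation of submodular quadratics \cite{KZ}.

\begin{lemma}\label{lem:GW}
Given a submodular quadratic $Q$ on $\{0,1\}^n$, one can find in randomized polynomial time an $x\in\{0,1\}^n$ with $\E Q(x)\ge0.79\max Q+0.21\min Q$.
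\end{lemma}

\begin{proof}
Compute and subtract $\min Q$. Write $Q(x)=\ell(x)+\sum_{i<j}c_{ij}|x_i-x_j|$ on Boolean inputs, with $\ell$ affine and $c_{ij}\ge0$. Rounding at a uniformly random threshold shows that this expression is nonnegative on $[0,1]^n$. By the minimax theorem there are $\theta_{ij}\in[-1,1]$, computable by linear programming, such that $\ell(x)+\sum c_{ij}\theta_{ij}(x_i-x_j)\ge0$ on $[0,1]^n$. This affine function is a nonnegative combination of terms $1$, $x_i$ and $1-x_i$. The rest of $Q$ is a nonnegative combination of terms $x_i(1-x_j)$. After adding a source and a sink for the constant and unary terms, we have a weighted directed cut problem, to which the $0.796$-approximation of \cite{GW} applies.
\end{proof}

\subsection{Probability}

We use Slepian's inequality \cite{Slepian} in the form given by Kahane \cite{Kahane}.

\begin{lemma}\label{lem:slepian}
Let $G:\R^k\to\R$ be smooth, with bounded first and second derivatives, and suppose that $\partial_i\partial_jG\le0$ for $i\ne j$. If $X,X'$ are centered Gaussian vectors with $\E X_i^2=\E X_i'^2$ and $\E X_iX_j\le\E X_i'X_j'$ for all $i,j$, then $\E G(X)\ge\E G(X')$.
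\end{lemma}

\section{Rigidity from Small Slack}\label{sec:slack}

Fix a submodular $f$ and a distribution $\mu$ with mean $\lambda$. All expectations in this section are over $A\sim\mu$. Put
$$S=S(f,\mu),\qquad g=\nabla f,\qquad\beta=\lambda-\tfrac12\one,\qquad\alpha=\tfrac14\one+\tfrac12\lambda=\tfrac12\one+\tfrac12\beta.$$
We shrink the cube towards $\alpha\in[\frac14,\frac34]^k$. For $t\in[0,1]$ let
$$x^t=t\alpha,\qquad y^t=t\alpha+(1-t)\one,\qquad z^t=t\alpha+(1-t)A,$$
and let $K_t=\{x:x^t\le x\le y^t\}$. The corner $z^t$ of $K_t$ agrees with $y^t$ on $A$ and with $x^t$ elsewhere. The goal of the section is the following theorem.

\begin{theorem}\label{thm:rigidity}
For all $\tau\in(0,1]$ and $b\in[-1,1]^k$ we have $\dist_{K_\tau}\ip bg=O(S/\tau^3)$.
\end{theorem}

\subsection{The Slack}

Define $\Psi(t)=f(x^t)+f(y^t)+2\E f(z^t)$, so that $S=\Psi(1)-\Psi(0)$. Also define
$$w(t)=g(x^t)-g(y^t),\qquad r_A(t)=\sum_{i\in A}\big(g_i(x^t)-g_i(z^t)\big)+\sum_{i\notin A}\big(g_i(z^t)-g_i(y^t)\big),$$
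and put $r(t)=\E r_A(t)$ and $V(t)=\sum_i\beta_i^2w_i(t)$. By \eqref{eq:antitone}, all the differences above are nonnegative, and $w$ and $V$ are nonincreasing.

\begin{lemma}\label{lem:slack}
We have $\Psi'(t)\ge V(t)+r(t)/2$. Hence $\Psi$ is nondecreasing and $S\ge\int_0^1(V+r/2)\,dt\ge0$.
\end{lemma}

\begin{proof}
Differentiation gives
$$\Psi'(t)=\ip\alpha{g(x^t)}-\ip{\one-\alpha}{g(y^t)}+2\E\Big[\sum_{i\notin A}\alpha_ig_i(z^t)-\sum_{i\in A}(1-\alpha_i)g_i(z^t)\Big].$$
Replace $g_i(z^t)$ by $g_i(y^t)$ for $i\notin A$ and by $g_i(x^t)$ for $i\in A$. Since $\alpha_i,1-\alpha_i\ge1/4$, this lowers the expression by at least $r(t)/2$. What remains is $V(t)$, because
\[\alpha_i-2\lambda_i(1-\alpha_i)=(1-\alpha_i)-2(1-\lambda_i)\alpha_i=\beta_i^2.\qedhere\]
\end{proof}

The quantity $r(t)$ controls $f$ on two faces of $K_t$. For $x\in K_t$, the function $f(x\vee z^t)$ depends only on the coordinates $i\notin A$, and its $i$th derivative lies between $g_i(y^t)$ and $g_i(z^t)$. Similarly, $f(x\wedge z^t)$ depends only on the coordinates $i\in A$, with $i$th derivative between $g_i(z^t)$ and $g_i(x^t)$. Setting
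$$H_t(x)=\E\big[f(x\vee z^t)+f(x\wedge z^t)\big],$$
we obtain the following.

\begin{lemma}\label{lem:faces}
On $K_t$, the function $\E f(x\vee z^t)$ is within $r(t)$ of an affine function, and $H_t$ is within $r(t)$ of an affine function with gradient $\lambda g(x^t)+(\one-\lambda)g(y^t)$.
\end{lemma}

\subsection{Trapping the Gradient}

Next we trap the gradient at an arbitrary point between difference quotients taken on these faces.

\begin{lemma}\label{lem:trap}
Let $0\le s<t\le1$ and $\rho=S+r(s)+r(t)+V(s)+\dist_{K_s}\ip\beta g$. Then $\dist_{K_t}\ip bg=O(\rho/(t-s))$ for every $b\in[-1,1]^k$.
\end{lemma}

\begin{proof}
Let $h=t-s$. For $b\in[0,1]^k$ and $x\in K_t$ define
\begin{align*}
G_b(x)&=\E f\big((x\vee z^t)+hb(\one-\alpha)A\big),\\
e_b(x)&=h\ip{b(\one-\alpha)\lambda}{g(x)}-G_b(x)+G_\zero(x),\\
e'(x)&=\E\big[f(x\wedge z^t)-f(x\wedge z^s)\big]-h\ip{\alpha(\one-\lambda)}{g(x)}.
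\end{align*}
Each $G_b$ is multilinear and submodular on $K_t$, and $G_\one(x)=\E f(x\vee z^s)$. Note also that $x\wedge z^s=(x\wedge z^t)-h\alpha\overline A$. From \eqref{eq:antitone} we get $e_b\ge0$, $e'\ge0$ and
\begin{equation}\label{eq:split}
e_\one-e_b-e_{\one-b}=G_b+G_{\one-b}-G_\zero-G_\one\ge0.
\end{equation}
Since $(\one-\alpha)\lambda-\alpha(\one-\lambda)=\beta/2$, the total error is
$$\Gamma_{s,t}:=e_\one+e'=\tfrac h2\ip\beta g+H_t-H_s.$$
It is nonnegative on $K_t$, and $\dist_{K_t}\Gamma_{s,t}\le\rho$ by Lemma~\ref{lem:faces}.

\medskip\noindent\emph{The error at $\alpha$.} We have $\Gamma_{t,1}(\alpha)\ge0$ and $H_1(\alpha)=2f(\alpha)$, so
$$\Gamma_{s,t}(\alpha)\le\Gamma_{s,1}(\alpha)=\tfrac{1-s}2\ip\beta{g(\alpha)}+2f(\alpha)-H_s(\alpha).$$
Let $\bar x$ be the center of $K_s$, so that $\alpha-\bar x=\frac{1-s}2\beta$. Let
$$v=\lambda g(x^s)+(\one-\lambda)g(y^s)=\tfrac12\big(g(x^s)+g(y^s)\big)+\beta w(s).$$
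We have $H_s(x^s)+H_s(y^s)=\Psi(s)\ge\Psi(0)=4f(\alpha)-S$. Lemma~\ref{lem:faces} therefore gives
$$H_s(\alpha)\ge2f(\alpha)+\tfrac{1-s}2\ip\beta v-O(\rho).$$
By the definition of $\rho$ we also have $\ip\beta v=\ip\beta{g(\bar x)}+O(\rho)$. Hence
$$\Gamma_{s,t}(\alpha)\le|\ip\beta{g(\alpha)-g(\bar x)}|+O(\rho).$$
Let $\sigma$ be uniform in $[-\frac{1-s}4,\frac{1-s}4]$. Shifting both $\alpha$ and $\bar x$ by $\sigma\one$ keeps them in $K_s$, so it changes the last inner product by $O(\rho)$. For any $\xi$ on the segment from $\bar x$ to $\alpha$, the inequalities $|\beta_i\beta_j|\le(\beta_i^2+\beta_j^2)/2$ and $\partial_i\partial_jf\le0$ give
$$\E_\sigma\Big|\sum_{i,j}\beta_i\beta_j\partial_i\partial_jf(\xi+\sigma\one)\Big|\le\sum_i\beta_i^2\,\E_\sigma\Big[-\frac d{d\sigma}g_i(\xi+\sigma\one)\Big]\le\frac{2V(s)}{1-s}.$$
Integrating along the segment, the shifted inner product has expected absolute value at most $V(s)$. Thus $\Gamma_{s,t}(\alpha)=O(\rho)$.

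\medskip\noindent\emph{The error everywhere.} For $x\in K_t$, the point $x'=\alpha-(x-\alpha)/3$ is also in $K_t$, and $\alpha=\frac14x+\frac34x'$. As $\Gamma_{s,t}$ is nonnegative and within $\rho$ of an affine function, $\Gamma_{s,t}(x)\le4\Gamma_{s,t}(\alpha)+8\rho=O(\rho)$.

By \eqref{eq:split}, every $e_b$ is now $O(\rho)$ on $K_t$, and $G_b+G_{\one-b}=G_\zero+G_\one+O(\rho)$. Lemmas~\ref{lem:faces} and~\ref{lem:summand} give $\dist_{K_t}G_b=O(\rho)$. From the definition of $e_b$ we conclude that
$$\dist_{K_t}\ip{b(\one-\alpha)\lambda}g=O(\rho/h)\qquad\text{for all }b\in[0,1]^k.$$
If $|\beta_i|\le1/4$ then $(1-\alpha_i)\lambda_i\ge1/16$. Splitting into positive and negative parts, the lemma follows for vectors supported on such coordinates. Each of the other $g_i$ varies by at most $w_i(s)$ on $K_t$, and these $w_i(s)$ sum to at most $16V(s)$.
\end{proof}

The error $\rho$ contains a term of the very kind that we want to bound. It can be absorbed, because $\beta$ is small on the coordinates that matter.

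\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Let $\gamma(t)$ be the maximum of $\dist_{K_t}\ip bg$ over $b\in[-1,1]^k$. This function is bounded and nonincreasing. By Lemma~\ref{lem:slack} we can choose $s\in[\tau/4,\tau/2]$ and $t\in[3\tau/4,\tau]$ with $r(s),r(t)\le8S/\tau$, and we have $V(s)\le4S/\tau$. For $\theta\in(0,1]$, separating the coordinates with $|\beta_i|\le\theta$ from the rest gives
$$\dist_{K_s}\ip\beta g\le\theta\gamma(s)+V(s)/\theta.$$
By Lemma~\ref{lem:trap} there is thus an absolute constant $C_1\ge1$ such that
$$\gamma(\tau)\le C_1\Big(\frac\theta\tau\,\gamma(\tau/4)+\frac S{\theta\tau^2}\Big).$$
With $\theta=\tau/(128C_1)$ this reads $\tau^3\gamma(\tau)\le\frac12(\tau/4)^3\gamma(\tau/4)+128C_1^2S$. Taking the supremum over $\tau$ gives $\sup_\tau\tau^3\gamma(\tau)\le256C_1^2S$.
\end{proof}

\section{Constructing the Quadratic}\label{sec:stability}

In this section it is convenient to work on $[-1,1]^k$.

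\begin{theorem}\label{thm:stability}
Let $f:[-1,1]^k\to[0,M]$ be multilinear and submodular. Suppose that $\ip b{\nabla f}$ is within $\gamma$ of an affine function for every $b\in[-1,1]^k$. Then for every $\epsilon\in(0,1/2]$ there is a submodular quadratic $q$ with
$$\|f-q\|_\infty=O\big(\epsilon M+\gamma\epsilon^{-2}\log(\epsilon^{-1}\log k)\big).$$
\end{theorem}

\subsection{An Almost Bilinear Form}

We may assume $\gamma\le M$, as otherwise $q=0$ will do. Let $m_i=\partial_if(-\frac12\one)-\partial_if(\frac12\one)\ge0$. Since $t\mapsto f(t\one)$ is concave with values in $[0,M]$, we have $\sum_im_i\le4M$.

Now subtract an affine function from $f$ so that $f(\zero)=0$ and $\nabla f(\zero)=\zero$. Then $|\partial_if|\le m_i$ on $[-\frac12,\frac12]^k$, and for each $b\in[-1,1]^k$ there is a \emph{linear} function $\ell_b$ with
\begin{equation}\label{eq:linear}
|\ip b{\nabla f(x)}-\ell_b(x)|\le2\gamma\qquad\text{for all }x\in[-1,1]^k.
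\end{equation}
Integrating along the ray through $x$ gives $f(tx)=\frac{t^2}2\ell_x(x)+O(\gamma)$, and so
\begin{equation}\label{eq:homog}
f(tx)=t^2f(x)+O(\gamma)\qquad\text{for }t\in[0,1].
\end{equation}
In particular $|f|=O(M)$ on the whole cube. For $u,v\in[-1,1]^k$ define
$$B(u,v)=f\big(\tfrac{u+v}4\big)-f\big(\tfrac u4\big)-f\big(\tfrac v4\big)=\frac14\int_0^1\big\langle v,\nabla f\big(\tfrac{u+tv}4\big)-\nabla f\big(\tfrac{tv}4\big)\big\rangle\,dt.$$
This function is symmetric, and it has the following properties.
\begin{itemize}
\item[(i)] For each $v$, the function $B(\cdot,v)$ is within $\gamma$ of a linear function, by \eqref{eq:linear}.
\item[(ii)] $B(\zero,v)=0$ and $|B(u,v)-B(u',v)|\le\sum_im_i|u_i-u_i'|$.
\item[(iii)] $B(x,x)=f(x)/8+O(\gamma)$ and $B(x/2,x)=f(x/4)+O(\gamma)$, by \eqref{eq:homog}.
\end{itemize}

\subsection{From Samples to Gaussians}

\begin{lemma}\label{lem:gauss}
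Let $N=4^L$ with $L\ge1$, and let $Y_1,\dots,Y_N\in\{-1,1\}^k$. Put $X=\epsilon N^{-1/2}\sum_a\xi_aY_a$, where the $\xi_a$ are independent standard Gaussians. Then
$$\E f\big(\tfrac14\tanh X\big)=\frac{\epsilon^2}{16N}\sum_{a=1}^Nf(Y_a)+O(\epsilon^3M+\gamma L).$$
\end{lemma}

\begin{proof}
Linear combinations of the $Y_a$ need not lie in the cube, and we cannot afford to truncate them at every move. We use Riesz products with imaginary coefficients instead, a device going back to Salem and Zygmund \cite{SZ}. For $z\in\R^N$ let
$$P(z)=\operatorname{Im}\prod_a(\one+\mathrm iz_aY_a)=\sum_{|T|\text{ odd}}(-1)^{(|T|-1)/2}z^TY^T,\qquad R(z)=\prod_a(1+z_a^2)^{1/2}.$$
Here $z^T$ and $Y^T$ denote products over $a\in T$. The map $P$ is multilinear and $\|P(z)\|_\infty\le R(z)$. Define the symmetric function
$$W(z,z')=R(z)R(z')\,B\Big(\frac{P(z)}{R(z)},\frac{P(z')}{R(z')}\Big).$$
By (i), for fixed $z'$ it is within $\gamma R(z)R(z')$ of a linear function of $P(z)$.

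Let $J_0=[N]$, and obtain $J_{s+1}$ from $J_s$ by keeping each element independently with probability $1/4$. For $0\le s\le L$ set
$$z^s_a=2^s\epsilon N^{-1/2}\xi_a\cdot1[a\in J_s],\qquad\omega_s=\E W(z^s/2,z^s).$$
For every $s$ we have $\E(z_a^s)^2=\epsilon^2/N$, and hence $\E R(z^s)^2\le e^{\epsilon^2}\le2$.

\medskip\noindent\emph{One move.} The pairs $(z_a^s,z_a^{s+1})$ are independent for different $a$, and
$$\E[z_a^{s+1}\mid z_a^s]=z_a^s/2,\qquad\E[z_a^s\mid z_a^{s+1}]=z_a^{s+1}/2.$$
For the second identity, note that $z_a^s=z_a^{s+1}/2$ if $a\in J_{s+1}$, and that otherwise $z_a^s$ is conditionally symmetric about $0$. By multilinearity,
$$\E[P(z^{s+1})\mid z^s]=P(z^s/2),\qquad\E[P(z^s)\mid z^{s+1}]=P(z^{s+1}/2).$$
Conditioning on $z^s$, and bounding the errors by Cauchy--Schwarz, we get $\E W(z^{s+1},z^s)=\omega_s+O(\gamma)$. Conditioning on $z^{s+1}$ shows that the same expectation is $\omega_{s+1}+O(\gamma)$. Therefore
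\begin{equation}\label{eq:chain}
\omega_0=\omega_L+O(\gamma L).
\end{equation}

\noindent\emph{The sparse end.} Let $z=z^L$. Each $z_a$ equals $\epsilon\xi_a$ with probability $1/N$ and is $0$ otherwise. So $\Lambda=\prod_a(1+|z_a|)=\sum_T|z^T|$ satisfies $\E\Lambda^2=O(1)$. Also $\Lambda\ge R(z)$. Applying (i) in each argument,
$$W(z/2,z)=\sum_{|T|,|U|\text{ odd}}(-1)^{(|T|+|U|-2)/2}\,2^{-|T|}z^Tz^UB(Y^T,Y^U)+O(\gamma\Lambda^2).$$
The expectation of $z^Tz^U$ is $(\epsilon^2/N)^{|T|}$ if $T=U$ and is $0$ otherwise. Since $|B|\le4M$, the terms with $|T|\ge3$ contribute $O(\epsilon^6M)$. By (iii),
$$\omega_L=\frac{\epsilon^2}{16N}\sum_af(Y_a)+O(\epsilon^6M+\gamma).$$

\noindent\emph{The dense end.} Let $z=z^0$, so that the linear part of $P(z)$ is $X$. Write $\|\cdot\|_2$ for the $L_2$ norm of a random variable. The monomials $z^T$ are orthogonal, so $\|P(z)_i\|_2=O(\epsilon)$ and $\|P(z)_i-X_i\|_2=O(\epsilon^3)$. Moreover,
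$$\|R(z)^2-1\|_2\le\sum_{T\ne\emptyset}\|(z^T)^2\|_2=(1+\sqrt3\,\epsilon^2/N)^N-1=O(\epsilon^2).$$
Together with $|x-\tanh x|\le|x|^3$, these bounds and the same bounds for $z/2$ give
$$\E\Big|\frac{P(z)_i}{R(z)}-\tanh X_i\Big|=O(\epsilon^3),\qquad\E\Big|\frac{P(z/2)_i}{R(z/2)}-\frac{\tanh X_i}2\Big|=O(\epsilon^3).$$
By (ii), dropping the factor $R(z/2)R(z)$ from $W(z/2,z)$ changes its expectation by at most $\E[(R(z)^2-1)\sum_im_i|P(z)_i|]=O(\epsilon^3M)$. Using (ii) again and then (iii),
$$\omega_0=\E B\big(\tfrac12\tanh X,\tanh X\big)+O(\epsilon^3M)=\E f\big(\tfrac14\tanh X\big)+O(\epsilon^3M+\gamma).$$
The lemma now follows from \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Let $\mathcal Q$ be the cone of functions $c_0-\sum_{i<j}c_{ij}y_iy_j$ with $c_0\in\R$ and $c_{ij}\ge0$. Let $d$ be the distance from $f$ to $\mathcal Q$ in the supremum norm on $\{-1,1\}^k$. It suffices to bound $d$, and we may assume $d>0$.

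By linear programming duality, there is a signed measure of $\ell_1$ norm $1$ whose integral is $d$ on $f$ and at most $0$ on every member of $\mathcal Q$. As $\mathcal Q$ contains all constants, this measure is $(\nu'-\nu)/2$ for probability distributions $\nu,\nu'$. They satisfy
$$\E_{\nu'}f-\E_\nu f=2d,\qquad\E_\nu y_iy_j\le\E_{\nu'}y_iy_j\quad\text{for all }i,j.$$
By Hoeffding's inequality and a union bound, for some $N=4^L=O(\epsilon^{-8}\log k)$ we can fix samples $Y_1,\dots,Y_N$ which reproduce every $\E_\nu y_iy_j$ to within $\epsilon^4/2$, and $\E_\nu f$ to within $O(\epsilon M)$. Do the same for $\nu'$, and let $X,X'$ be the corresponding Gaussian vectors of Lemma~\ref{lem:gauss}. All their coordinates have variance $\epsilon^2$, and $\E X_iX_j\le\E X_i'X_j'+\epsilon^6$.

Add independent Gaussians of variance $\epsilon^6$ to the coordinates of $X$. Add one common Gaussian of variance $\epsilon^6$ to all the coordinates of $X'$. The new vectors and the function $G(x)=f(\frac14\tanh x)$ satisfy the hypotheses of Lemma~\ref{lem:slepian}. Since $|\partial_iG|\le m_i$, the added noise changes the expectations of $G$ by $O(\epsilon^3M)$. Thus $\E G(X')-\E G(X)\le O(\epsilon^3M)$, and Lemma~\ref{lem:gauss} gives $d=O(\epsilon M+\gamma L/\epsilon^2)$.
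\end{proof}

\section{The Algorithm}\label{sec:algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
The slack is nonnegative by Lemma~\ref{lem:slack}. The box $[0.1,0.9]^k$ lies in $K_{1/10}$. Restrict $f$ to this box and rescale it to $[-1,1]^k$. By Theorem~\ref{thm:rigidity}, the result satisfies the hypotheses of Theorem~\ref{thm:stability} with $M=\max f$ and $\gamma=O(S(f,\mu))$. Apply that theorem with a small constant multiple of $\epsilon$.
\end{proof}

Below, $C_*$ is the constant of Theorem~\ref{thm:structure} for $\epsilon=1/400$, and $c=\min\{0.09,\,1/(400C_*)\}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm is as follows.
\begin{enumerate}
\item Find $\lambda\in[0,1]^n$, and distributions $\mu_j$ over $\{0,1\}^{C_j}$ with means $\lambda_{C_j}$, that maximize $\sum_j\E_{\mu_j}f_j$. Let $\alpha=\frac14\one+\frac12\lambda$. Form a first candidate by setting each bit $i$ to $1$ independently with probability $\alpha_i$.
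\item For each $j$, find a submodular quadratic $q_j$ that minimizes $\|\tilde f_j-q_j\|_\infty$.
\item Apply Lemma~\ref{lem:GW} to $Q(x)=\sum_jq_j(x_{C_j})$. Form a second candidate by flipping each bit of the result independently with probability $0.1$.
\item Output the better candidate.
\end{enumerate}
Steps 1 and 2 solve linear programs of size polynomial in the tables.

The first candidate has expected value $F(\alpha)$, so assume that $F(\alpha)\le(1/2+c/\log\log k)\OPT$. The program in Step 1 has value at least $\OPT$, and the $f_j$ are nonnegative. Hence
$$\sum_jS(f_j,\mu_j)\le4F(\alpha)-2\,\OPT\le\frac{4c\,\OPT}{\log\log k}.$$
Lemma~\ref{lem:noise} gives $\sum_j\max f_j\le4F(\frac12\one)\le4\,\OPT$. By Theorem~\ref{thm:structure}, it follows that $\Delta=\|\tilde F-Q\|_\infty\le0.02\,\OPT$.

Lemma~\ref{lem:noise} also gives $\max Q\ge0.81\,\OPT-\Delta$, and clearly $\min Q\ge-\Delta$. If $x$ is the point returned by Lemma~\ref{lem:GW}, then the second candidate has expected value
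\[\E\tilde F(x)\ge0.79\cdot0.81\,\OPT-2\Delta\ge0.59\,\OPT.\qedhere\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pairwise}]
Suppose that $s(f)<(1/2+c/\log\log k)\,c_\mu(f)\le0.59\,c_\mu(f)$. We have $S(f,\mu)\le4s(f)-2c_\mu(f)$ and $\max f\le4s(f)$. So there is a quadratic $q$ with $\|\tilde f-q\|_\infty\le0.02\,c_\mu(f)$. It has the same expectation under $\mu$ as under the product distribution with the same marginals, and under the latter $\E\tilde f\le s(f)$. Thus $0.81\,c_\mu(f)\le\E_\mu\tilde f<0.63\,c_\mu(f)$, a contradiction.
\end{proof}

\section{Demand Oracles}\label{sec:demand}

We now prove Theorem~\ref{thm:demand}. As usual, oracle values have polynomial bit length.

\subsection{The Algorithm}

Demand queries separate the dual of the program in Step 1. So the ellipsoid method finds an optimal solution in which the $\mu_j$ have polynomial support. We replace Step 2 by the next lemma. The proof of Theorem~\ref{thm:main} then applies with $\log k$ in place of $\log\log k$ and $\E\Delta$ in place of $\Delta$.

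\begin{lemma}
In the setting of Theorem~\ref{thm:structure}, one sample $A\sim\mu$ and $\mathrm{poly}(k/\epsilon)$ value queries suffice to compute a submodular quadratic $q$ with $\E\|\tilde f-q\|_\infty\le\epsilon\max f+C_\epsilon S(f,\mu)\log k$.
\end{lemma}

\begin{proof}
Use the notation of Section~\ref{sec:slack}, and let $M=\max f$. Fix $t\in[1/20,1/10]$ with $r(t)\le40S$ and put $\delta=r_A(t)+S$, so that $\E\delta=O(S)$. Write points as $(u,v)$, where $u$ holds the coordinates in $A$.

By Theorem~\ref{thm:rigidity}, as $v$ ranges over its side of $K_t$, the quantity $\ip A{g(x_A^t,v)-g(y_A^t,v)}$ varies by $O(S)$. At $v=x^t_{\overline A}$ it is at most $r_A(t)$, so it is always $O(\delta)$. Let $\phi$ be $\tilde f$, rescaled to $[-1,1]^k$ and normalized as in Section~\ref{sec:stability}. It follows that
\begin{equation}\label{eq:side}
\sum_{i\in A}\big(\partial_i\phi(-\one,v)-\partial_i\phi(\one,v)\big)=O(\delta)\qquad\text{for all }v.
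\end{equation}
The same argument applies with the two sides exchanged. In particular $\phi(u,\zero)$ and $\phi(\zero,v)$ are $O(\delta)$.

On $[-\frac12,\frac12]^k$ define $\hat\phi(u,v)=\E\phi(u+a\one,v+b\one)$, with $a,b$ independent and uniform in $[-\frac12,\frac12]$. Integrating over $a$ and using \eqref{eq:side} gives $\sum_{i,j\in A}|\partial_i\partial_j\hat\phi|=O(\delta)$ everywhere, and likewise for $\overline A$. Fix $x=(u,v)\in[-1,1]^k$, and for $0<\sigma\le1/2$ let
$$D(\sigma)=\sigma^{-2}\big(\hat\phi(\sigma u,\sigma v)-\hat\phi(\sigma u,\zero)-\hat\phi(\zero,\sigma v)+\hat\phi(\zero,\zero)\big).$$
Halving the first argument and then the second, the bounds on second derivatives give $D(\sigma)=D(\sigma/2)+O(\delta)$. By \eqref{eq:linear}, both $D(1/2)$ and $\phi(u,v)-\phi(u,\zero)-\phi(\zero,v)$ equal $\ell_{(u,\zero)}(\zero,v)+O(S)$. So $D(1/2)=\phi(x)+O(\delta)$.

Now halve $\sigma$ until $\sigma\le\epsilon k^{-3}$. All third derivatives of $\hat\phi$ are $O(M)$, so Taylor's theorem gives
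$$\phi(x)=\sum_{i\in A,\,j\notin A}\partial_i\partial_j\hat\phi(\zero)\,x_ix_j+O\big(\epsilon M+\delta\log(k/\epsilon)\big).$$
These coefficients are expectations of nonpositive, $O(M)$-bounded quantities, each computable with four value queries. We estimate them, and the affine part removed by the normalization, by sampling. With $\mathrm{poly}(k/\epsilon)$ samples the total expected error is at most $\epsilon M$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\subsection{The Lower Bound}

We hide a cut as in \cite{FMV,Vondrak}, but reveal it gradually over logarithmically many scales. The variables take values in $\{-1,1\}$.

Let $d$ be the largest square with $2d\le k$. Put $\tau=d^{-1/20}$ and $\eta=C_0\log\log d/\log d$, where $C_0$ is a large constant. There are $\lceil1/\eta\rceil$ blocks $U_a$ of $d$ variables each, and a uniformly random hidden assignment $h$. Write $\bar x_a$ and $\hat x_a$ for the averages of $x_i$ and of $h_ix_i$ over $U_a$.

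Fix a smooth nondecreasing $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
\begin{gather*}
G_\eta(s,t)=st-\eta(s^2+t^2),\qquad\kappa(y)=1-(2\eta)^{\chi(1+y/\log(1/\tau))},\\
\psi(s,t)=\kappa\big(\log\sqrt{s^2+t^2}\big)\,G_{\eta+\eta^2}(s,t).
\end{gather*}
Thus $\psi$ vanishes on the disc of radius $\tau$. For each pair of blocks $a<b$ define
$$f^0_{ab}(x)=1+5\eta+G_\eta(\bar x_a,-\bar x_b),\qquad f_{ab}(x)=f^0_{ab}(x)+\psi(\hat x_a,\hat x_b).$$
The instance is the sum of the $f_{ab}$, which are symmetric.

We have $1-\kappa\ge2\eta$ and $|\kappa'|+|\kappa''|=O((1-\kappa)\eta/C_0)$. For large $C_0$ this gives
$$|\psi_{ss}|,|\psi_{tt}|\le2(\eta+\eta^2)\kappa+\eta(1-\kappa)\le2\eta,\qquad|\psi_{st}|\le1.$$
So all second derivatives of the formula for $f_{ab}$ are nonpositive, and $f_{ab}$ is submodular.

Except with probability $\exp(-d^{\Omega(1)})$, we have $|\bar h_a|\le\eta$ for all $a$; we discard the other $h$. Then $|\bar x_a|+|\hat x_a|\le1+\eta$ for every $x$, which makes $f_{ab}$ nonnegative, and $f_{ab}(h)\ge2-O(\eta)$. On the other hand, $(\sum_a\bar x_a)^2\ge0$ shows that the average of the $f^0_{ab}(x)$ is at most $1+O(\eta)$ for every $x$.

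Fix the randomness of the algorithm and a demand oracle for each $f_{ab}^0$, and run the algorithm on these functions. Its queries, their answers and its output do not depend on $h$. By Hoeffding's inequality, $\psi$ vanishes at any given point of this run, except with probability $\exp(-d^{\Omega(1)})$. It remains to show, with a failure probability of the same form, that for fixed prices $p$,
\begin{equation}\label{eq:demand}
\max_x\big(f_{ab}(x)-\ip px\big)\le\max_x\big(f^0_{ab}(x)-\ip px\big).
\end{equation}
Indeed, let the oracle for $f_{ab}$ give the answer for $f_{ab}^0$ whenever that answer is valid. By a union bound, an algorithm with at most $\exp(d^{c})$ queries then has the same run on both instances with probability $1-o(\eta)$. Its ratio is at most $1/2+O(\eta)$.

The marginals of $f_{ab}$ and $f^0_{ab}$ are $O(1/d)$, so we may truncate the prices to $O(1/d)$ without changing either set of maximizers. Sort each of the two blocks by price and cut it into buckets of size $\sqrt d$. Except with probability $\exp(-d^{\Omega(1)})$, the average of $h$ on every bucket is at most $\zeta=d^{-1/5}$ in absolute value.

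Given any $x$, let $x^\pm$ be constant on each bucket, equal there to the average of $x$ over the coordinates with $h_i=\pm1$. The average of $x^\pm$ over $U_a$ is $\bar x_a\pm\hat x_a+O(\zeta)$, and similarly for $U_b$. Since the prices are sorted, $\ip px=\frac12\ip p{x^++x^-}+O(\zeta)$. Choose $x^+$ on $U_a$ and $x^-$ on $U_b$, or the reverse, with equal probability, and round the coordinates independently. The resulting point $x'$ satisfies
$$\E\big[f^0_{ab}(x')-\ip p{x'}\big]=f^0_{ab}(x)-\ip px+G_\eta(\hat x_a,\hat x_b)+O(\zeta).$$
Wherever $\psi>0$ we have $\psi\le G_\eta-\eta^2\tau^2$, and $\zeta=o(\eta^2\tau^2)$. So if $\psi(\hat x_a,\hat x_b)>0$, this expectation is at least $f_{ab}(x)-\ip px$. Otherwise $f_{ab}(x)\le f_{ab}^0(x)$. This proves \eqref{eq:demand}, and with it Theorem~\ref{thm:demand}. \qed

\end{document}
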